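\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Sl}{\mathrm{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}

\begin{document}

\title{\textbf{On the sub-pixel stability of sliced Cram\'er metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb bounded the sliced $p$-Cram\'er distance between a function and its deformation by a multiple of the displacement $\delta$. This paper determines, up to constant factors, what remains of that bound when a bounded function on the unit cube has first been replaced by point samples at resolution $h\ge\delta$, or has already been deformed by an amount $h$. We treat the uniform slicing measure, all dimensions $d\ge2$, and all $1\le p<\infty$. For $p>1$ linear growth fails, but only far below the pixel size. It holds precisely down to $\delta\asymp h^d$ when $p<d+1$, to $h^d\log(1/h)$ when $p=d+1$, and to $h^{(p-1)/(p-d)}$ when $p>d+1$. A translation of the regular grid gives the lower bound in every regime. The matching upper bound rests on a Szemer\'edi--Trotter estimate for separated points and thin slabs, which we prove in all dimensions with no logarithmic or $\epsilon$ loss.
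\end{abstract}

\section{Introduction}

The sliced $p$-Cram\'er metric $\SC_p$ compares two functions on $\RR^d$ through the distribution functions of their one-dimensional projections. Its stability was studied by Leeb \cite[Theorem 3.1]{leeb}, who showed that if a $C^1$ deformation $\Psi$ moves no point by more than $\delta$, then
\begin{align}
\label{eq:leeb}
\SC_p(f,\Psi_\sharp f)\le\min\left\{2^{(p-1)/p}\,\|f\|_{M^p}\,\delta,\ \ \|f\|_{L^1}\,\delta^{1/p}\right\}.
\end{align}
Here $\Psi_\sharp f$ is the push-forward of $f$, and the mean mixed norm $\|f\|_{M^p}$ is the $L^p$ norm of the Radon transform of $|f|$. Deformation bounds have since been proved for scale-space metrics \cite{leeb2} and sharpened for sliced Wasserstein distances \cite{mssv}.

Unlike the Wasserstein bounds, the linear bound in \eqref{eq:leeb} depends on the fine structure of the input. We ask how far it can be extended when that structure is known only down to some resolution. We answer this with matching upper and lower bounds.

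\subsection{Sampling and repeated deformations}

Let $p>1$. Two routine operations destroy control of the mean mixed norm. The first is sampling. If $f$ is replaced by one point mass in each pixel of side $h$, the norm becomes infinite.

The second is deformation itself. A map within distance $h$ of the identity can compress each pixel almost to a point. This matters for the reading of \eqref{eq:leeb} in \cite{leeb} as a Lipschitz property of $\Psi\mapsto\SC_p(\Psi_\sharp f,g)$, with a constant independent of $g$. Inequality \eqref{eq:leeb} compares $\Psi$ with the identity. To obtain the same property throughout a neighborhood of the identity, one must bound $\SC_p(\Psi_{1\sharp}f,\Psi_{2\sharp}f)$ by a multiple of the distance between $\Psi_1$ and $\Psi_2$.

The two problems have the same answer. Take $d\ge2$, uniformly distributed slices, and $|f|\le1$ on the unit cube. If $p\ne d+1$, the largest distance that a further displacement $\delta\le h$ can produce is comparable to
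\begin{align}
\label{eq:intro}
\left(\delta^p+\delta\,h^{d(p-1)}+\delta^d\,h^{p-1}\right)^{1/p}.
\end{align}
At $p=d+1$ a logarithm appears, whose power we also determine. No linear bound holds for all $\delta$, however small $h$ is. On the other hand, if $p<d+1$, a linear bound holds down to $\delta\asymp h^d$, the reciprocal of the total number of pixels. For an $n$-by-$n$ image and $p<3$, this is $1/n$ of a pixel, wherever the samples lie within their pixels. The proof of \eqref{eq:leeb} treats one direction at a time, and in a single direction linearity can already fail at $\delta\asymp h$; see Remark \ref{rmk:one_direction}.

\subsection{Points in thin slabs}

The upper bound requires us to control how often a thin slab contains many points of a separated set. For exact incidences, Solymosi and T\'oth \cite[Lemma 5]{st} proved the following analogue of the Szemer\'edi--Trotter theorem \cite{sztr}: a set of $N$ separated points in a cube of volume $O(N)$ spans $O(N^d/r^{d+1})$ hyperplanes containing at least $r$ of the points. For strips of positive width in the plane, the corresponding bound is the dual form of a theorem of Guth, Solomon and Wang \cite[Theorem 1.1]{gsw}. It loses an arbitrarily small power of the width. Bradshaw \cite{bradshaw} extended their theorem to tubes around lines in $\RR^d$.

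Theorem \ref{thm:slabs} below treats slabs around hyperplanes in every dimension, and loses only a constant. We are not aware of an earlier version for $d\ge3$, even with a small power loss.

We take from \cite{gsw} the idea of separating high and low frequencies and using $L^2$ orthogonality for the high ones. Fourier methods were applied to incidences of separated sets earlier in \cite{ijl}. Counting tuples of nearby points is the idea behind \cite{st}. The new ingredient is a stopping rule, modeled on the successive minima of a lattice, which assigns an empty box to each point of a slab. It replaces the induction on scales in \cite{gsw}.

Projections and hyperplane incidences have also been studied under Frostman-type conditions $\mu(B(x,\rho))\le C\rho^s$; see \cite{dov,yi,cs}. Such a condition alone cannot give \eqref{eq:intro}. The grid measure, smoothed at scale $h^d$, satisfies it uniformly only for $s\le1$. So does length measure on a segment, whose mean mixed norm is infinite for all $p\ge2$.

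\subsection{Notation and conventions}

\subsubsection{Constants and measures}

We always assume $d\ge2$ and $1\le p<\infty$. We write $A\lesssim B$ when $A\le CB$ for a constant depending only on the dimension, on $p$, and on the size $L$ of the support where one is specified. We write $A\asymp B$ when $A\lesssim B\lesssim A$. The uniform probability measure on $\Sph$ is denoted $du$. The measure of a set $E$ is $|E|$, and the cardinality of a finite set $X$ is $\#X$. For a vector $x$, the Euclidean norm is $|x|$ and the $\ell^p$ norm is $\|x\|_p$.

\subsubsection{Push-forwards and displacement}

Let $\mu$ be a finite signed Borel measure, with total variation $|\mu|$. For a Borel map $\Theta$, we set $(\Theta_\sharp\mu)(E)=\mu(\Theta^{-1}(E))$ and $\varepsilon_\infty(\Theta)=\sup_x|\Theta(x)-x|$. The translate of $\mu$ by a vector $y$ is $\mu^y$. We identify a function $f$ with the measure $f\,dx$, so that $\Psi_\sharp f$ is the function called $f_{\Psi^{-1}}$ in \cite{leeb}.

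\subsubsection{The Fourier transform}

For a function $\psi$ on $\RR$ we use the normalization $\what\psi(\nu)=\int\psi(t)e^{-2\pi\mathrm{i}\nu t}\,dt$.

\subsection{Outline of the remainder of the paper}

\begin{enumerate}
\item Section \ref{sec:prelim} relates sliced Cram\'er distances to the masses of slabs.
\item Section \ref{sec:main} states the main result, Theorem \ref{thm:main}, and its corollaries. It proves the lower bound and reduces the upper bound to Theorem \ref{thm:slabs}.
\item Section \ref{sec:slabs} proves Theorem \ref{thm:slabs}.
\item Section \ref{sec:details} proves three auxiliary lemmas of a standard kind.
\item Section \ref{sec:conclusion} lists questions that remain open.
\end{enumerate}

\section{Background and preliminary results}
\label{sec:prelim}

\subsection{Sliced Cram\'er distances between measures}

For a compactly supported signed measure $\mu$, put $F_\mu(u,t)=\mu\{x:\langle x,u\rangle\le t\}$. If $\mu$ and $\wtilde\mu$ have the same total mass, their sliced $p$-Cram\'er distance is
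\begin{align}
\SC_p(\mu,\wtilde\mu)=\left(\int_{\Sph}\int_\RR|F_\mu(u,t)-F_{\wtilde\mu}(u,t)|^p\,dt\,du\right)^{1/p}.
\end{align}
For functions, this is the distance of \cite{leeb} with the uniform slicing measure.

\subsection{Pixel norms}

Throughout, $h=1/n$ for an integer $n\ge2$. A \emph{pixel} is a cube $Q=h(k+[0,1)^d)$ with $k\in\ZZ^d$. We define
\begin{align}
\|\mu\|_{p,h}=\left(h^d\sum_Q\left(\frac{|\mu|(Q)}{h^d}\right)^p\right)^{1/p},
\qquad
\|\mu\|_{\infty,h}=\max_Q\frac{|\mu|(Q)}{h^d}.
\end{align}

These norms are controlled under both operations from the introduction. If $\mu$ places mass $h^df(x_Q)$ at one point $x_Q$ of each pixel, then $\|\mu\|_{p,h}^p$ is a Riemann sum for $\int|f|^p$. If $\varepsilon_\infty(\Psi)\le h$, then $\Psi^{-1}(Q)$ lies in the block of $3^d$ pixels centered at $Q$. The triangle and Jensen inequalities then give
\begin{align}
\label{eq:pixel_deform}
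\|\Psi_\sharp f\|_{p,h}\le3^d\|f\|_{L^p},
\qquad
\|\Psi_\sharp f\|_{\infty,h}\le3^d\|f\|_{L^\infty}.
\end{align}

The \emph{grid measure} $\mu_h$ is the probability measure with mass $h^d$ at the center of each pixel in $[0,1)^d$. All of its pixel norms equal $1$.

\subsection{Slabs and deformations}

Let $H_\delta(u,t)=\{x:|\langle x,u\rangle-t|\le\delta\}$, and set
\begin{align}
\Sl_p(\mu,\delta)=\left(\int_{\Sph}\int_\RR|\mu|(H_\delta(u,t))^p\,dt\,du\right)^{1/p}.
\end{align}

\begin{lem}
\label{lem:slab}
Let $\mu$ be a compactly supported signed measure.
\begin{enumerate}
\item If $\varepsilon_\infty(\Theta)\le\delta$, then $|F_\mu(u,t)-F_{\Theta_\sharp\mu}(u,t)|\le|\mu|(H_\delta(u,t))$ for all $u,t$. Hence $\SC_p(\mu,\Theta_\sharp\mu)\le\Sl_p(\mu,\delta)$.
\item If $\mu\ge0$, then $\Sl_p(\mu,\delta)^p\lesssim\sum_{i=1}^d\SC_p(\mu,\mu^{\delta e_i})^p$.
\end{enumerate}
\end{lem}

\begin{proof}
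If $x\notin H_\delta(u,t)$, then $\langle x,u\rangle$ and $\langle\Theta(x),u\rangle$ lie strictly on the same side of $t$. This proves the first part.

For the second part, fix $u$ and choose $i$ with $|u_i|\ge d^{-1/2}$. The quantity $|F_\mu(u,t)-F_{\mu^{\delta e_i}}(u,t)|$ is the mass that the projection of $\mu$ gives to a half-open interval with endpoints $t$ and $t-\delta u_i$. A bounded number of translates of this interval, by amounts independent of $t$, cover $[t-\delta,t+\delta]$. Take $p$-th powers and integrate in $t$, and then in $u$.
\end{proof}

\section{Sub-pixel stability of sliced Cram\'er metrics}
\label{sec:main}

\subsection{Growth under small deformations}

For $0<\delta\le h$, define $\omega_{p,d}(h,\delta)$ by
\begin{align}
\label{eq:omega}
\omega_{p,d}(h,\delta)^p=
\begin{cases}
\delta^p+\delta h^{d(p-1)}+\delta^dh^{p-1},&\text{if }p\ne d+1,\\[3pt]
\delta^{d+1}+\delta h^{d^2}+\big(\delta^dh^d+\delta^2h^{d(d-1)}\big)\log(1/h),&\text{if }p=d+1.
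\end{cases}
\end{align}
We put $p^*=p$ if $p\ne d+1$, and $p^*=\infty$ if $p=d+1$.

\begin{thm}
\label{thm:main}
Let $d\ge2$, $1\le p<\infty$, $L\ge1$, and $0<\delta\le h$.
\begin{enumerate}
\item Upper bound. For every signed measure $\mu$ on $[-L,L]^d$ and every Borel map $\Theta$ with $\varepsilon_\infty(\Theta)\le\delta$,
\begin{align}
\SC_p(\mu,\Theta_\sharp\mu)\lesssim\|\mu\|_{p^*,h}\cdot\omega_{p,d}(h,\delta).
\end{align}
\item Lower bound. The grid measure and its translate by $\delta e_1$ satisfy
\begin{align}
\SC_p(\mu_h,\mu_h^{\delta e_1})\gtrsim\omega_{p,d}(h,\delta).
\end{align}
\end{enumerate}
\end{thm}

We make three remarks and derive three corollaries before turning to the proof.

\begin{rmk}
In the first line of \eqref{eq:omega}, the three terms come from typical slabs, slabs containing one sample, and slabs containing a whole layer of the grid. At $p=d+1$, lattice hyperplanes of every dyadic density contribute equally, and so do lattice lines. This accounts for the two logarithmic terms. For $p\le2$ the upper bound can also be obtained by counting pairs of points and interpolating, so its substance lies in the range $p>2$.
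\end{rmk}

\begin{rmk}
\label{rmk:one_direction}
In the direction $u=e_1$, the distribution functions of $\mu_h$ and $\mu_h^{\delta e_1}$ differ by $h$ on $n$ intervals of length $\delta$. Their $L^p$ distance is $\delta^{1/p}h^{(p-1)/p}$, which for $p>1$ is $O(\delta)$ only when $\delta\gtrsim h$. Thus Theorem \ref{thm:main}, unlike the bounds of \cite{leeb}, does not hold for arbitrary slicing measures.
\end{rmk}

\begin{rmk}
We treat samples as point masses and integrate exactly over directions. This differs from the Fourier-based discretization in \cite[Section 4]{leeb}, which discards high frequencies and uses finitely many angles. Theorem \ref{thm:main} makes no claim about that scheme.
\end{rmk}

The first corollary identifies the range in which the linear bound survives.

\begin{cor}
\label{cor:threshold}
Let $1<p<\infty$ and $0<\delta\le h$. Let $K(h,\delta)$ be the supremum of $\SC_p(\mu,\Theta_\sharp\mu)/\delta$ over all $\mu$ on $[0,1]^d$ with $\|\mu\|_{\infty,h}\le1$ and all $\Theta$ with $\varepsilon_\infty(\Theta)\le\delta$. Put
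\begin{align}
\delta_*(h)=
\begin{cases}
h^d,&\text{if }p<d+1,\\
h^d\log(1/h),&\text{if }p=d+1,\\
h^{(p-1)/(p-d)},&\text{if }p>d+1.
\end{cases}
\end{align}
Then $K(h,\delta)$ is bounded on a set of pairs $(h,\delta)$ if and only if $\delta_*(h)/\delta$ is bounded on that set.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives $K\asymp\omega_{p,d}/\delta$. Let $y=h^d/\delta$. If $p=d+1$, then
\[
K^p\asymp1+y^d+(y+y^{d-1})\log(1/h),
\]
which is bounded exactly when $y\log(1/h)$ is. Otherwise
\[
K^p\asymp1+y^{p-1}+h^{p-1}\delta^{d-p},
\qquad
h^{p-1}\delta^{d-p}=y^{p-d}h^{(d-1)(d+1-p)}.
\]
The last term is at most $1$ if $p\le d$, and at most $y^{p-d}$ if $d<p<d+1$. In these cases $K$ is bounded exactly when $y$ is. If $p>d+1$, the last term equals $(\delta_*/\delta)^{p-d}$ and is at least $y^{p-d}$, so it alone decides whether $K$ is bounded.
\end{proof}

The second corollary compares two deformations of one function. Let $\Omega=(0,1)^d$.

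\begin{cor}
\label{cor:two}
Let $0<\delta\le h$. Suppose $\Psi_1,\Psi_2$ are $C^1$ diffeomorphisms from $\Omega$ onto open subsets of $\RR^d$, with $\varepsilon_\infty(\Psi_i)\le h$ and $\sup_\Omega|\Psi_1-\Psi_2|\le\delta$. Then for all $f\in L^{p^*}(\Omega)$,
\begin{align}
\SC_p(\Psi_{1\sharp}f,\Psi_{2\sharp}f)\lesssim\|f\|_{L^{p^*}}\cdot\omega_{p,d}(h,\delta).
\end{align}
For $f=\one_\Omega$ there are smooth $\Psi_1,\Psi_2$ satisfying the hypotheses for which the reverse inequality holds. In particular, $\Psi\mapsto\Psi_\sharp\one_\Omega$ is not H\"older of any order greater than $1/p$ on any uniform neighborhood of the identity.
\end{cor}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:main} to $\mu=\Psi_{1\sharp}f$ and $\Theta=\Psi_2\circ\Psi_1^{-1}$, extended by the identity off $\Psi_1(\Omega)$. Then use \eqref{eq:pixel_deform}.

For the lower bound, let $h'=h/(2d)$ and $\delta'=\delta/(2d)$. Define
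\[
g_j(t)=C_j\int_0^t\exp\big(j\cos(2\pi s/h')\big)\,ds,
\]
with $C_j$ chosen so that $g_j(h')=h'$. Each $g_j$ is a smooth increasing diffeomorphism fixing $h'\ZZ$. As $j\to\infty$, it converges on each interval $(kh',(k+1)h')$ to the midpoint of that interval.

Let $\Psi_1$ apply $g_j$ to every coordinate, and let $\Psi_2=\Psi_1+\delta'e_1$. Both have displacement at most $\sqrt d\,h'+\delta'\le h$. By dominated convergence, $F_{\Psi_{1\sharp}\one_\Omega}(u,t)\to F_{\mu_{h'}}(u,t)$ whenever the hyperplane $\langle x,u\rangle=t$ misses the atoms of $\mu_{h'}$. The same holds for the translates. Fatou's lemma and Theorem \ref{thm:main} give
\[
\liminf_{j\to\infty}\SC_p(\Psi_{1\sharp}\one_\Omega,\Psi_{2\sharp}\one_\Omega)\gtrsim\omega_{p,d}(h',\delta')\asymp\omega_{p,d}(h,\delta),
\]
so a large $j$ suffices. The last assertion follows on letting $\delta\to0$, since $\omega_{p,d}(h,\delta)^p\ge\delta h^{d(p-1)}$.
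\end{proof}

The third corollary concerns the tomographic setting of \cite[Corollary 3.2]{leeb}. The worst viewing direction is governed by the dimension of the image, and the average one by the dimension of the volume.

\begin{cor}
\label{cor:tomography}
Let $2\le d\le D$ and $0<\delta\le h$. Let $\mu$ be a signed measure on $[0,1]^D$ with $\|\mu\|_{\infty,h}\le1$, and let $\varepsilon_\infty(\Theta)\le\delta$. Denote by $\calQ_V$ the push-forward under orthogonal projection onto a $d$-dimensional subspace $V$. Then
\begin{align}
\sup_V\SC_p(\calQ_V\mu,\calQ_V\Theta_\sharp\mu)&\lesssim\omega_{p,d}(h,\delta),\\
\big(\mathbb{E}_V\,\SC_p(\calQ_V\mu,\calQ_V\Theta_\sharp\mu)^p\big)^{1/p}&\lesssim\omega_{p,D}(h,\delta),
\end{align}
where $V$ is uniformly distributed in the second line, and the constants depend on $D$ and $p$. Both bounds are attained, up to constants, by translating the grid measure by $\delta e_1$.
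\end{cor}

This corollary and Theorem \ref{thm:main} follow from two estimates on slabs.

\begin{prop}
\label{prop:upper}
If $\mu$ is a signed measure on $[-L,L]^d$ and $0<\delta\le h$, then $\Sl_p(\mu,\delta)\lesssim\|\mu\|_{p^*,h}\,\omega_{p,d}(h,\delta)$.
\end{prop}

\begin{prop}
\label{prop:lower}
If $0<\delta\le h$, then $\Sl_p(\mu_h,\delta)\gtrsim\omega_{p,d}(h,\delta)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Lemma \ref{lem:slab} with the two propositions. For the lower bound, note that $\SC_p(\mu_h,\mu_h^{\delta e_i})$ does not depend on $i$, by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tomography}]
Projection onto $V$ does not change $\langle x,u\rangle$ when $u\in V$. Lemma \ref{lem:slab} therefore bounds the distance between the projections by $\Sl_p(\calQ_V|\mu|,\delta)$, computed in $V\cong\RR^d$. The preimage in $[0,1]^D$ of a pixel of $V$ meets $O(h^{d-D})$ pixels of $\RR^D$. Hence $\|\calQ_V|\mu|\|_{\infty,h}\lesssim1$, and Proposition \ref{prop:upper} gives the first bound.

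A uniform unit vector in a uniform subspace is uniform on $\mathbb{S}^{D-1}$. The left side of the second bound therefore equals $\SC_p(\mu,\Theta_\sharp\mu)$, and Theorem \ref{thm:main} gives that bound and its sharpness. For the sharpness of the first bound, take $V=\mathrm{span}\{e_1,\dots,e_d\}$, which maps the grid measure of $\RR^D$ to that of $\RR^d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

Write $I=\Sl_p(\mu_h,\delta)^p$. We bound $I$ from below by each term of \eqref{eq:omega} in turn. Let $\mathcal{Z}$ denote the set of vectors in $\ZZ^d$ whose entries are positive and have greatest common divisor $1$.

\paragraph{Step 1. Typical slabs and single points.}
For each $u$, the function $t\mapsto\mu_h(H_\delta(u,t))$ has integral $2\delta$ and is supported in an interval of length at most $\sqrt d+2$. H\"older's inequality gives $I\gtrsim\delta^p$. Its nonzero values are at least $h^d$, so also $I\ge2\delta h^{d(p-1)}$.

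\paragraph{Step 2. Lattice hyperplanes.}
Let $z\in\ZZ^d$ be nonzero. The function $\langle x,z\rangle$ takes at most $n\|z\|_1$ values on the grid. Its level sets divide the grid into layers, whose masses $\beta_i$ satisfy
\[
\sum_i\beta_i^p\ge(n\|z\|_1)^{1-p}\gtrsim(h/|z|)^{p-1}.
\]
Let $C_z$ be the cap $\{u:|u-z/|z||\le\delta/\sqrt d\}$, which has measure $\gtrsim\delta^{d-1}$. If $u\in C_z$, then $\langle x,u\rangle$ varies by at most $\delta$ on each layer. Each layer therefore lies in $H_\delta(u,t)$ for all $t$ in an interval of length $\delta$. Since $s\mapsto s^p$ is superadditive on $[0,\infty)$,
\begin{align}
\label{eq:cap}
\int_{C_z}\int_\RR\mu_h(H_\delta(u,t))^p\,dt\,du\gtrsim\delta^d\,(h/|z|)^{p-1}.
\end{align}
Taking $z=e_1$ gives $I\gtrsim\delta^dh^{p-1}$. This completes the proof for $p\ne d+1$.

Now let $p=d+1$. For $n$ below any fixed bound, the logarithmic terms in \eqref{eq:omega} are $O(\delta h^{d^2})$, so we may assume that $n$ is large. Distinct $z,\wtilde z\in\mathcal{Z}$ span a parallelogram of area at least $1$, so their unit vectors are at distance at least $1/(|z||\wtilde z|)$. Hence the caps $C_z$ with $z\in\mathcal{Z}$ and $|z|\le\sqrt n/2$ are disjoint. Summing \eqref{eq:cap} over them and using Lemma \ref{lem:primitive} gives $I\gtrsim\delta^dh^d\log n$.

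\paragraph{Step 3. Lattice lines.}
We keep $p=d+1$ and $n$ large. Expanding the power gives
\[
I=h^{d(d+1)}\sum_{x_0,\dots,x_d}\big|\{(u,t):x_0,\dots,x_d\in H_\delta(u,t)\}\big|,
\]
where the sum is over all tuples of grid points. Suppose a tuple lies on a line with unit direction $e$. If $|\langle u,e\rangle|\le\delta/\sqrt d$, then the tuple lies in $H_\delta(u,t)$ for an interval of $t$ of length $\delta$. Its term in the sum is therefore $\gtrsim\delta^2$.

Choose a grid point $x_0\in[0,1/2]^d$, a vector $z\in\mathcal{Z}$ with $|z|\le n/4$, and integers $1\le s_1,\dots,s_d\le n/(2|z|)$. The points $x_0$ and $x_i=x_0+s_ihz$ form a collinear tuple of grid points, and different choices give different tuples. By Lemma \ref{lem:primitive}, the number of choices is
\[
\gtrsim n^d\sum_{z\in\mathcal{Z},\ |z|\le n/4}(n/|z|)^d\gtrsim n^{2d}\log n.
\]
Thus $I\gtrsim\delta^2h^{d(d-1)}\log n$, which completes the proof. \qed

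\begin{rmk}
The logarithms in Steps 2 and 3 have the same source as those in Katznelson's count of square integer matrices of a given rank \cite{katznelson}.
\end{rmk}

\subsection{Proof of Proposition \ref{prop:upper}}

We use Theorem \ref{thm:slabs} from the next section. We may assume $\mu\ge0$. After splitting the pixels into $2^d$ classes by the parity of their indices, we may also assume that $\mu$ is carried by one class.

For each pixel of positive mass, put $c_Q=\mu(Q)/h^d$ and choose a random point $x_Q$ with law $\mu|_Q/\mu(Q)$. For every slab $H$,
\[
\mu(H)=h^d\,\mathbb{E}\sum_Qc_Q\one_H(x_Q).
\]
By Jensen's inequality, it suffices to prove the bound when $\mu$ consists of the masses $h^dc_Q$ at one fixed choice of the points $x_Q$.

The points $x_Q/h$ are at mutual distance at least $1$ and at most $R=2L\sqrt d/h$. Apply Theorem \ref{thm:slabs} to them with $w=\delta/h$, so that $m\asymp\delta/h^d$. Rescaling gives $\Sl_p(\mu,\delta)^p=h^{dp+1}\|\calN c\|_{L^p}^p$. If $p\ne d+1$, we use $h^d\|c\|_p^p=\|\mu\|_{p,h}^p$ to get
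\[
\Sl_p(\mu,\delta)^p\lesssim\|\mu\|_{p,h}^p\,\delta h^{d(p-1)}\left[(1+\delta h^{-d})^{p-1}+(\delta h^{1-p})^{d-1}\right].
\]
If $p=d+1$, we use $c_Q\le\|\mu\|_{\infty,h}$, and the fact that there are $O(h^{-d})$ points, to get
\[
\Sl_p(\mu,\delta)^p\lesssim\|\mu\|_{\infty,h}^p\,\delta h^{d^2}\left[(1+\delta h^{-d})^d+\big(\delta h^{-d}+(\delta h^{-d})^{d-1}\big)\log(1/h)\right].
\]
In both cases the right side is comparable to $\|\mu\|_{p^*,h}^p\,\omega_{p,d}(h,\delta)^p$. \qed

\section{Separated points and thin slabs}
\label{sec:slabs}

Let $R\ge2$, and let $X\subset\RR^d$ be a finite set with $1\le|x-y|\le R$ for all distinct $x,y\in X$. Let $0<w\le1$ and put
\[
m=wR^{d-1}.
\]
If $X$ has about $R^d$ points, then $m$ is comparable to the average number of them in a slab of half-width $w$ passing near $X$. For weights $c=(c_x)_{x\in X}$, define functions on $\Sph\times\RR$ by
\[
(\calN c)(u,t)=\sum_{x\in X\cap H_w(u,t)}c_x,
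\qquad
N(u,t)=\#\big(X\cap H_w(u,t)\big).
\]

\begin{thm}
\label{thm:slabs}
With this notation, the following hold.
\begin{enumerate}
\item Tail bound. There is $C=C(d)$ such that for all $r\ge C(1+m)$,
\begin{align}
\label{eq:tail}
|\{N\ge r\}|\le C\,w\,\#X\,\frac{m+m^{d-1}}{r^{d+1}}.
\end{align}
\item Non-critical moments. If $1\le p<\infty$ and $p\ne d+1$, then
\begin{align}
\label{eq:moments}
\|\calN c\|_{L^p}^p\lesssim w\,\|c\|_p^p\left[(1+m)^{p-1}+(mR^{p-d-1})^{d-1}\right].
\end{align}
\item Critical moment.
\begin{align}
\|N\|_{L^{d+1}}^{d+1}\lesssim w\,\#X\left[(1+m)^d+(m+m^{d-1})\log R\right].
\end{align}
\end{enumerate}
\end{thm}

\begin{rmk}
The tail bound can be put in counting form. Suppose $X\subset B(0,R)$ and $w\le1/2$. Consider slabs $H_w(u_i,t_i)$, any two of which differ by at least $w/R$ in $u$ or by at least $w$ in $t$. The sets $\{|u-u_i|<w/(2R),\ |t-t_i|<w/2\}$ are disjoint and have measure $\asymp w^dR^{1-d}$. On the $i$-th set, $H_{2w}(u,t)$ contains $X\cap H_w(u_i,t_i)$.

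It follows that if $m\ge1$ or $d=2$, and $r$ exceeds a large multiple of $1+m$, then at most $O(\#X\,R^{d(d-1)}r^{-d-1})$ of these slabs contain $r$ or more points. When $\#X\asymp R^d$ this is $O((\#X)^d/r^{d+1})$, the bound of \cite{st} for exact hyperplanes. For $d=2$ it is the bound of \cite{gsw} without the $\epsilon$ loss.
\end{rmk}

\subsection{Reduction to oscillating profiles}

For $a\in U=[-1,1)^{d-1}$, let $\pi_ax=x_d+\sum_{j<d}a_jx_j$. Call a function $\psi$ on $\RR$ \emph{admissible} if it is supported in $[-1,1]$ and satisfies
\begin{align}
\label{eq:admissible}
|\psi|\le1,\qquad|\what\psi(\nu)|\le\min\{|\nu|^d,|\nu|^{-1}\}.
\end{align}
The theorem follows from the next decomposition.

\begin{prop}
\label{prop:decomposition}
Suppose that $R\ge2$ and $1/w\ge1$ are powers of two, and that $2d\le\|x-y\|_\infty\le R$ for all distinct $x,y\in X$. Let $\psi$ be admissible, and define
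\[
(Tc)(a,t)=\sum_{x\in X}c_x\,\psi\left(\frac{\pi_ax-t}{w}\right),\qquad(a,t)\in U\times\RR.
\]
Then $T=\sum_{k=0}^{d-1}\sum_vT_{k,v}$, where $v$ runs over the powers of two in $[1,R^k]$, and the linear operators $T_{k,v}$ have the following properties. First, $\|T_{0,1}c\|_{L^\infty}\le C(d)\|c\|_\infty$. Second, for $2\le p<\infty$ and $0<\theta\le1$,
\begin{align}
\label{eq:pieces}
\|T_{k,v}c\|_{L^p}^p\le C(d,p,\theta)\,w\,v^{p-2}\left(\frac{m^k}{v^{d-1}}\right)^\theta\|c\|_p^p.
\end{align}
\end{prop}

With $\theta=1$, the power of $v$ in \eqref{eq:pieces} is $p-d-1$. This is where the critical exponent comes from.

\begin{proof}[Proof of Theorem \ref{thm:slabs}]
For $p=1$, \eqref{eq:moments} follows by integrating in $t$. We assume from now on that $p>1$ and $c\ge0$.

\paragraph{Step 1. Normalization.}
Each point of $X$ has a bounded number of others within $\ell^\infty$ distance $2d$. Greedy coloring therefore splits $X$ into a bounded number of sets that are $2d$-separated in $\ell^\infty$.

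Up to signed permutations of the coordinates and a null set, every direction has the form $u=(a,1)/|(a,1)|$ with $a\in U$. Multiply $t$ by $|(a,1)|$. In these coordinates, $du\,dt$ is at most a constant times Lebesgue measure on $U\times\RR$, and the slab lies in $\{x:|\pi_ax-t|\le\sqrt d\,w\}$.

Round $R$ up and $w$ down to powers of two, which changes $m$ by a bounded factor. Cover each slab by a bounded number of translates of total width $w$. We may thus assume the hypotheses of Proposition \ref{prop:decomposition}, and it suffices to prove the first two parts of the theorem for
\[
(\calN'c)(a,t)=\sum_{x\in X}c_x\,\phi\left(\frac{\pi_ax-t}{w}\right),\qquad\phi=\one_{[-1/2,1/2]}.
\]

\paragraph{Step 2. Separating frequencies.}
Apply Lemma \ref{lem:calderon} with $2^J=1/w$. It gives
\begin{align}
\label{eq:frequencies}
\calN'=B+C_0\sum_{j=0}^J2^{-j}T^{(j)}.
\end{align}
Here $T^{(j)}$ is an operator as in Proposition \ref{prop:decomposition}, with $w$ and $m$ replaced by $2^jw$ and $2^jm$. The remainder satisfies
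\[
|(Bc)(a,t)|\lesssim w\sum_x|c_x|\,\one\{|\pi_ax-t|\le1\}.
\]
This sum has $O(R^{d-1})$ nonzero terms. Using H\"older's inequality for the second bound, we obtain
\begin{align}
\label{eq:low}
\|Bc\|_{L^\infty}\lesssim m\|c\|_\infty,\qquad\|Bc\|_{L^p}^p\lesssim w\,m^{p-1}\|c\|_p^p.
\end{align}

\paragraph{Step 3. Non-critical moments.}
We claim that every operator $T$ in Proposition \ref{prop:decomposition} satisfies
\begin{align}
\label{eq:high}
\|Tc\|_{L^p}^p\lesssim w\|c\|_p^p\cdot
\begin{cases}
1,&1\le p\le2,\\
(1+m)^{p-2},&2<p<d+1,\\
1+(mR^{p-d-1})^{d-1},&p>d+1.
\end{cases}
\end{align}
The case $p=1$ is immediate, and the case $p=2$ is Lemma \ref{lem:bessel} applied to the set $X/w$. The Riesz--Thorin theorem gives the first line.

For the second line, let $\bar m=1+m$. Since $m^k\le\bar m^{d-1}$, inequality \eqref{eq:pieces} gives
\[
\|T_{k,v}c\|_{L^p}^p\lesssim w\|c\|_p^p\,\bar m^{p-2}\,(v/\bar m)^{p-2-(d-1)\theta}.
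\]
Take $\theta=1$ when $v\ge\bar m$, and $\theta=(p-2)/(2d-2)$ when $v<\bar m$. The exponent of $v/\bar m$ is negative in the first range and positive in the second, so the norms can be summed as two geometric series.

For the third line, take $\theta=1$. The sum over $v$ is then dominated by $v=R^k$, which contributes the factor $(mR^{p-d-1})^k\le1+(mR^{p-d-1})^{d-1}$. This proves \eqref{eq:high}.

For the operator $2^{-j}T^{(j)}$, the three bounds in \eqref{eq:high} are multiplied by at most $2^{j(1-p)}$, $2^{-j}$ and $2^{j(d-p)}$, respectively. Each factor decays geometrically in its range, as $p>1$. Summing in \eqref{eq:frequencies} and adding \eqref{eq:low} proves \eqref{eq:moments}.

\paragraph{Step 4. The tail bound.}
We use the two-exponent summation device of Bourgain \cite{bourgain}. Let all weights equal $1$, and put
\[
\Lambda=w\,\#X\,(m+m^{d-1}),\qquad G_v=C_0\sum_{j=0}^J\sum_{k=1}^{d-1}2^{-j}T^{(j)}_{k,v}c,
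\]
where $T^{(j)}_{k,v}=0$ if $v>R^k$. By \eqref{eq:low} and the bound on $T_{0,1}$,
\[
\Big|\calN'c-\sum_vG_v\Big|\lesssim1+m.
\]
For $1\le k\le d-1$ we have $(2^jm)^k\le2^{j(d-1)}(m+m^{d-1})$. Hence \eqref{eq:pieces} with $\theta=1$ gives $\|2^{-j}T^{(j)}_{k,v}c\|_{L^p}^p\lesssim2^{j(d-p)}\Lambda v^{p-d-1}$. For $p>d$ we can sum in $j$, and we obtain $\|G_v\|_{L^p}^p\lesssim\Lambda v^{p-d-1}$. The choices $p=d+2$ and $p=d+1/2$ give
\[
\Big\|\sum_{v\le r}G_v\Big\|_{L^{d+2}}^{d+2}\lesssim\Lambda r,
\qquad
\Big\|\sum_{v>r}G_v\Big\|_{L^{d+1/2}}^{d+1/2}\lesssim\Lambda r^{-1/2}.
\]
Suppose $r\ge C(1+m)$ with $C$ large. Wherever $\calN'c\ge r$, one of these two sums has absolute value at least $r/4$. By Chebyshev's inequality, each of the two events has measure $O(\Lambda r^{-d-1})$. This proves \eqref{eq:tail}.

\paragraph{Step 5. The critical moment.}
We return to the original set $X$. Let $r_0=C(1+m)$, where we may take $C\ge1$. Then
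\[
\int N^{d+1}\le r_0^d\int N+(d+1)\int_{r_0}^\infty r^d\,|\{N\ge r\}|\,dr.
\]
Here $\int N=2w\,\#X$, and the last integrand vanishes for $r>\#X$. Since $\#X\lesssim R^d$, the third part follows from \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:decomposition}}

We sort the points of a slab by the shape of an empty box around them. If the box is large, few points of that kind fit in the slab. If it is small, the slab passes through several nearby points in independent directions, and few slopes $a$ allow this. Put $\gamma=2^{-d}/d!$, and fix an ordering of $X$.

\paragraph{Step 1. The stopping rule.}
For $\lambda\in\{2,4,\dots,R\}^{d-1}$, a \emph{$\lambda$-cell} is a half-open dyadic box in $U$ with side lengths $w/\lambda_1,\dots,w/\lambda_{d-1}$. The $\lambda$-cells partition $U$, and increasing the entries of $\lambda$ refines the partition.

Fix $x\in X$ and $a\in U$. The state of the procedure consists of a current scale $\ell$ and a list of distinct \emph{frozen} coordinates $j_1,\dots,j_i\in\{1,\dots,d-1\}$, with scales $\ell_1\le\dots\le\ell_i\le\ell$. The other coordinates in $\{1,\dots,d-1\}$ are \emph{free}. Initially $i=0$ and $\ell=2$.

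Given a state, set $\lambda_{j_q}=\ell_q$ for $q\le i$ and $\lambda_j=\ell$ for free $j$. Let $A$ be the $\lambda$-cell containing $a$. A \emph{witness} is a vector $z=y-x$, with $y\in X\setminus\{x\}$, such that
\begin{align}
\label{eq:witness}
|\pi_bz|\le2w\ \text{ for some }b\in A,
\qquad
|z_{j_q}|\le\gamma\ell_q\ \text{ for }q\le i,
\qquad
|z_j|\le\ell\ \text{ for free }j.
\end{align}
The following property will hold in every state:
\begin{align}
\label{eq:invariant}
\text{each witness $z$ has a free coordinate $j$ with $|z_j|>\ell/2$.}
\end{align}
It holds initially. Otherwise some witness has $|z_j|\le1$ for all $j<d$, and then $|z_d|\le2w+d-1<2d$, contrary to the separation of $X$. We now repeat the following moves.

\begin{enumerate}
\item If there is a witness, let $z^{(i+1)}$ be the first one in the ordering. Freeze the smallest free coordinate $j$ with $|z^{(i+1)}_j|>\ell/2$, by setting $j_{i+1}=j$ and $\ell_{i+1}=\ell$.
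\item If there is no witness and $\ell<R$, double $\ell$.
\item If there is no witness and $\ell=R$, stop.
\end{enumerate}

The first move leaves $A$ unchanged. A witness for the new state is then a witness for the old one, and its newly frozen coordinate is at most $\gamma\ell\le\ell/2$ in absolute value. So \eqref{eq:invariant} persists. The second move can only shrink $A$. A new witness violating \eqref{eq:invariant} would have been a witness before the move, so \eqref{eq:invariant} persists here too.

The procedure stops after finitely many moves. We call its output $\tau=(j_1,\dots,j_k;\ell_1,\dots,\ell_k)$, where $0\le k\le d-1$, the \emph{type} of $(x,a)$. Let $E(x,\tau)$ be the set of $a\in U$ for which $(x,a)$ has type $\tau$. From now on $\lambda=\lambda(\tau)$ denotes the vector of the final state, whose free entries equal $R$. Put
\[
v=\prod_{j<d}\frac R{\lambda_j}=\prod_{i=1}^k\frac R{\ell_i},
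\qquad
\rho=\frac{\ell_k}{\ell_1},
\]
with $v=\rho=1$ when $k=0$. We will use two facts.

\begin{enumerate}
\item[(a)] $E(x,\tau)$ is a union of $\lambda$-cells. Indeed, the procedure depends on $a$ only through the successive cells $A$, each of which contains the final one.
\item[(b)] If $b\in E(x,\tau)$, $y\in X\setminus\{x\}$ and $|\pi_b(y-x)|\le2w$, then $|y_j-x_j|>\gamma\lambda_j$ for some $j<d$. Otherwise $y-x$ would be a witness in the final state.
\end{enumerate}

\paragraph{Step 2. The measure of a type.}
We show that for every $x$ and $\tau$,
\begin{align}
\label{eq:type_measure}
|E(x,\tau)|\lesssim\frac{m^k}{v^{d-1}\rho}.
\end{align}
This is trivial if $k=0$. Let $k\ge1$ and $a\in E(x,\tau)$, and consider the chosen witnesses $z^{(1)},\dots,z^{(k)}$.

When $z^{(i)}$ was chosen, the product of $|z^{(i)}_j|$ with the $j$-th side of the current cell was at most $w$, for every $j<d$. Hence \eqref{eq:witness} gives
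\begin{align}
\label{eq:constraints}
|\pi_az^{(i)}|\le(d+1)w,\qquad i=1,\dots,k.
\end{align}
Moreover, $|z^{(i)}_{j_q}|\le\gamma\ell_q$ for $q<i$, and $|z^{(i)}_j|\le\ell_i$ for all $j<d$. By \eqref{eq:constraints}, also $|z^{(i)}_d|\le2d\ell_i$. Thus $x+z^{(i)}$ lies in a box that does not depend on $a$. Since $X$ is separated and all scales are at least $1$, the number of possible vectors $z^{(i)}$ is
\begin{align}
\label{eq:choices}
O\big(\ell_1\cdots\ell_{i-1}\,\ell_i^{\,d-i+1}\big).
\end{align}

Next, consider the $k$-by-$k$ matrix whose $(i,q)$ entry is $z^{(i)}_{j_q}/\ell_i$. In absolute value, all of its entries are at most $1$, the diagonal entries exceed $1/2$, and the entries below the diagonal are at most $\gamma$. Every permutation other than the identity uses an entry below the diagonal. The determinant therefore has absolute value at least $2^{-k}-k!\,\gamma\ge2^{-k-1}$.

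Fix a tuple of witnesses that occurs for some $a$, and integrate first in $a_{j_1},\dots,a_{j_k}$. The determinant bound shows that the set of $a\in U$ satisfying \eqref{eq:constraints} has measure $O(w^k/(\ell_1\cdots\ell_k))$. Multiplying by the number of tuples, which is bounded by \eqref{eq:choices}, we obtain
\[
|E(x,\tau)|\lesssim\prod_{i=1}^k\big(w\,\ell_1\cdots\ell_{i-1}\,\ell_i^{\,d-i}\big)
=\prod_{i=1}^k\big(w\,\ell_i^{\,d-1}\big)\prod_{1\le q<i\le k}\frac{\ell_q}{\ell_i}.
\]
The first product on the right equals $m^k/v^{d-1}$, and the second is at most $1/\rho$. This proves \eqref{eq:type_measure}.

\paragraph{Step 3. Bounds for one type.}
Define
\[
(T_\tau c)(a,t)=\sum_{x\in X}c_x\,\one_{E(x,\tau)}(a)\,\psi\left(\frac{\pi_ax-t}w\right),
\]
so that $T=\sum_\tau T_\tau$. We claim that for all complex weights,
\begin{align}
\label{eq:endpoints}
\|T_\tau c\|_{L^\infty}\lesssim v\,\|c\|_\infty,
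\qquad
\|T_\tau c\|_{L^2}^2\lesssim w\sum_x|c_x|^2\,|E(x,\tau)|.
\end{align}

Any two points $x,y$ that contribute to the sum at $(a,t)$ satisfy $|\pi_a(y-x)|\le2w$. By (b), the vectors $(x_j/\lambda_j)_{j<d}$ of the contributing points are $\gamma$-separated. They lie in a box with sides $R/\lambda_j\ge1$, so there are $O(v)$ of them. This proves the first bound.

For the second, fix a $\lambda$-cell $A$ with lower corner $b$, and let $X_A=\{x:A\subset E(x,\tau)\}$. By (a), the factor $\one_{E(x,\tau)}$ equals $1$ on $A$ if $x\in X_A$, and $0$ on $A$ otherwise. For $x\in X_A$, put
\[
\wtilde x=\left(\frac{x_1}{\lambda_1},\dots,\frac{x_{d-1}}{\lambda_{d-1}},\frac{\pi_bx}w\right).
\]
By (b), these points are $\gamma$-separated in $\ell^\infty$. Parametrize $A$ by $a_j=b_j+w\alpha_j/\lambda_j$, with $\alpha\in[0,1)^{d-1}$. Then $\pi_ax=w\,\pi_\alpha\wtilde x$, and Lemma \ref{lem:bessel} gives
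\[
\int_A\int_\RR|T_\tau c|^2\,dt\,da
=w|A|\int_{[0,1)^{d-1}}\int_\RR\Big|\sum_{x\in X_A}c_x\,\psi(\pi_\alpha\wtilde x-s)\Big|^2ds\,d\alpha
\lesssim w|A|\sum_{x\in X_A}|c_x|^2.
\]
Summing over $A$ proves the second bound in \eqref{eq:endpoints}.

\paragraph{Step 4. Summing over types.}
Since $|E(x,\tau)|\le|U|$, the bound \eqref{eq:type_measure} remains true when its right side is raised to a power $\theta\in(0,1]$. The Riesz--Thorin theorem applied to \eqref{eq:endpoints} now yields, for $2\le p<\infty$,
\begin{align}
\label{eq:one_type}
\|T_\tau c\|_{L^p}^p\lesssim w\,v^{p-2}\left(\frac{m^k}{v^{d-1}}\right)^\theta\rho^{-\theta}\,\|c\|_p^p.
\end{align}

Let $T_{k,v}$ be the sum of $T_\tau$ over all types with the given $k$ and $v$. There is only one type with $k=0$, so the $L^\infty$ bound for $T_{0,1}$ is contained in \eqref{eq:endpoints}. For $k\ge1$, the scales of a type are determined by $v$ and the ratios $\ell_i/\ell_1$. Hence there are $O((1+s)^d)$ types with given $k$ and $v$ and with $\rho=2^s$. Take $p$-th roots in \eqref{eq:one_type} and sum. Since $\sum_{s\ge0}(1+s)^d2^{-s\theta/p}<\infty$, we obtain \eqref{eq:pieces}. \qed

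\section{Additional proof details}
\label{sec:details}

The following facts are standard in nature. We prove them in the forms used above.

\subsection{Fourier analysis}

The first lemma is a discrete form of the $L^2$ smoothing property of the Radon transform \cite[Chapter II]{natterer}.

\begin{lem}
\label{lem:bessel}
Let $Y\subset\RR^d$ be finite and $\gamma$-separated in $\ell^\infty$, where $\gamma>0$. If $\psi$ is admissible, then
\[
\int_U\int_\RR\Big|\sum_{y\in Y}c_y\,\psi(\pi_ay-t)\Big|^2dt\,da\le C(d,\gamma)\sum_{y\in Y}|c_y|^2.
\]
\end{lem}

\begin{proof}
Let $P(\xi)=\sum_yc_ye^{-2\pi\mathrm{i}\langle y,\xi\rangle}$. By Plancherel's theorem in $t$, the left side equals
\[
\int_U\int_\RR|\what\psi(-\nu)|^2\,|P(\nu a,\nu)|^2\,d\nu\,da.
\]
Substitute $\xi=(\nu a,\nu)$, which has Jacobian $|\nu|^{d-1}$ and satisfies $|\xi|\asymp|\nu|$. By \eqref{eq:admissible}, the integral is at most a constant times $\int_{\RR^d}(1+|\xi|)^{-d-1}|P(\xi)|^2\,d\xi$.

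For any $\xi_0\in\RR^d$,
\[
\int_{\RR^d}|P(\xi)|^2e^{-\pi|\xi-\xi_0|^2}\,d\xi
\le\sum_{y,z\in Y}|c_y||c_z|e^{-\pi|y-z|^2}
\le C(d,\gamma)\sum_y|c_y|^2.
\]
The last step uses $2|c_y||c_z|\le|c_y|^2+|c_z|^2$ and the separation of $Y$. So the integral of $|P|^2$ over every unit cube is $O(\|c\|_2^2)$. Summing over a tiling by unit cubes, with the weight $(1+|\xi|)^{-d-1}$, completes the proof.
\end{proof}

\begin{lem}
\label{lem:calderon}
There is $C_0=C_0(d)$ such that for every integer $J\ge0$,
\[
\one_{[-1/2,1/2]}(t)=\phi_J(t)+C_0\sum_{j=0}^J2^{-j}\psi_j(2^{-j}t),
\]
where each $\psi_j$ is admissible and $|\phi_J|\lesssim2^{-J}\one_{[-2^J,2^J]}$.
\end{lem}

\begin{proof}
Choose a smooth function $\kappa$, supported in $[-1/2,1/2]$, with integral $1$ and vanishing moments of orders $1,\dots,d-1$. A nonnegative bump function times a suitable polynomial has these properties. Then $\what\kappa(\nu)=1+O(|\nu|^d)$.

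Put $\phi_{-1}=\phi=\one_{[-1/2,1/2]}$, and $\phi_j=\phi*(2^{-j}\kappa(2^{-j}\,\cdot))$ for $j\ge0$. Each $\phi_j$ is supported in $[-2^j,2^j]$ and is $O(2^{-j})$. Define $\psi_j(t)=C_0^{-1}2^j(\phi_{j-1}-\phi_j)(2^jt)$, so that the stated sum telescopes. We have
\[
C_0\what\psi_0(\nu)=\what\phi(\nu)\big(1-\what\kappa(\nu)\big),
\qquad
C_0\what\psi_j(\nu)=\what\phi(2^{-j}\nu)\big(\what\kappa(\nu/2)-\what\kappa(\nu)\big)\quad(j\ge1).
\]
Since $|\what\phi(\nu)|\le\min\{1,|\nu|^{-1}\}$ and $\what\kappa$ decays rapidly, all the $\psi_j$ are admissible once $C_0$ is large.
\end{proof}

\subsection{Primitive lattice vectors}

\begin{lem}
\label{lem:primitive}
For all sufficiently large $M$, we have $\sum_{z\in\mathcal{Z},\,|z|\le M}|z|^{-d}\gtrsim\log M$.
\end{lem}

\begin{proof}
The same sum over all vectors with positive integer entries is $\gtrsim\log M$, by comparison with an integral. Each such vector is a positive integer multiple of an element of $\mathcal{Z}$. That sum is therefore at most $\sum_{k\ge1}k^{-d}$ times the sum in the statement, and this series converges because $d\ge2$.
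\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For uniformly distributed slices, we have found the order of the largest sliced Cram\'er distance that a sub-pixel displacement can produce. This identifies how far the linear bound of \cite{leeb} extends to sampled or previously deformed inputs. Up to constants, no placement of the samples is less stable than the regular grid.

Three questions remain. First, at $p=d+1$ our upper bound uses $\|\mu\|_{\infty,h}$, and we do not know whether $\|\mu\|_{d+1,h}$ suffices with the same power of the logarithm. Second, the constants produced by the stopping rule grow quickly with $d$, and we have not tried to find their true size. Third, Remark \ref{rmk:one_direction} shows that the gain comes from averaging over directions. It would be useful to know how many directions a quadrature rule needs in order to retain it.

\end{document}
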